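# Grouping Students for Peer Learning: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A class of N = kn students with distinct scores is to be divided into k groups of size n. Each student then rises to the p-percentile score among the stronger members of the group. Agrawal, Nandanwar and Murty proved that the total gain can be maximized in O(N log N) time when m = 100/(100 − p) is an integer. We give a one-paragraph proof of their theorem by coloring the students with their rank in the group modulo m. The only inequality needed is that any r students together score at most as much as the best r. A separate argument gives the same time bound, with unit-cost arithmetic, for every p in [0, 100].

## 1. INTRODUCTION

What students can learn from one another depends on how the class is divided. Agrawal, Nandanwar and Murty [1] model this by letting each student catch up with a stronger groupmate, who is selected by a percentile p. Their main theorem gives a fast optimal algorithm whenever p/(100 − p) is an integer.

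Their proof expands the gain of a group as a weighted sum of scores. It finds the weights by following the periodic behavior of a ceiling function, which leads to a formula with three cases. It then divides the class into two or three tiers, according to a divisibility condition on n, and applies the rearrangement inequality. We show that these steps can be dropped.

### 1.1 Contributions

- We prove the theorem of [1] for all k, all n and all its values of p (Section 4). We split the objective into m sums, in each of which no score is repeated, and observe that one partition maximizes them all. The proof uses no weights, no rearrangement inequality and no case distinction.
- The equality case shows that, for these p, the optimal partitions are exactly the possible outputs of the algorithm of [1].
- We also solve the problem for the other values of p, which [1] leaves for future work (Section 5). The short proof does not depend on this extension.

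### 1.2 Limitations

- As in [1], the groups have equal size, the scores are distinct nonnegative numbers, and all students share one value of p. Running times count arithmetic operations and comparisons at unit cost.
- The results concern the mathematical model. We make no empirical claim about classrooms.

## 2. RELATED WORK

Agrawal, Golshan and Terzi [2] studied grouping when only the students below the group mean gain. The percentile model and Theorem 1 are due to [1], whose proof is the only earlier one we know.

Dealing a sorted class to the groups in turn is a folklore rule, and the resulting partition is one of the possible outputs of the algorithm of [1]. Rules based on sorting also arise when each person is compared with all stronger groupmates, as in the work of Esfandiari et al. [3] and of Stark and Kosiorowski [4]. Our contribution in Section 4 is the proof, not the rule.

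Splitting a weighted sum into unweighted sums of largest terms is a classical device in the theory of majorization [5]. Our coloring produces such a splitting directly from the learning rule. The extension in Section 5 cuts a sequence into blocks at the corners of a concave hull, an idea familiar from Sidney's decomposition in scheduling [6].

## 3. PROBLEM STATEMENT

Number the students so that their scores satisfy θ₁ > θ₂ > … > θ_N ≥ 0. A *partition* divides them into k groups of n students each. The *rank* of a student is the number of stronger students in the same group. Thus every group has the ranks 0, 1, …, n − 1.

### 3.1 Learning up to p-Percentile

Let 0 ≤ p < 100 and put

$$m=\frac{100}{100-p}=1+\frac{p}{100-p}.$$

A student of rank j has j stronger groupmates. In the model of [1], this student rises to the score of the member ⌈jp/100⌉ places higher in the group. We call that member the student's *reference*. The rank of the reference is

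$$j-\lceil jp/100\rceil=\lfloor j-jp/100\rfloor=\lfloor j/m\rfloor. \tag{1}$$

In particular, a student of rank 0 is their own reference. A student's *gain* is the score of the reference minus the student's own score.

**Problem 1 (p-Percentile Partitioning [1]).** Find a partition with the largest total gain.

## 4. SOLUTION

**Theorem 1 (Agrawal, Nandanwar and Murty).** *If p/(100 − p) is an integer, then an optimal partition for Problem 1 can be found in O(N log N) time.*

The hypothesis says that m is a positive integer. We give the algorithm and an example, and then the proof.

### 4.1 Round_Robin

**Algorithm 1 (Round_Robin).**

1. Sort the students from strongest to weakest.
2. Deal them out in this order in n rounds, one student to each group per round.

Sorting takes O(N log N) time and dealing takes O(N).

**Example 1.** Take k = 4, n = 5 and p = 66⅔, as in Example 2 of [1]. Then m = 3, and every group looks as follows.

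| Rank j | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Rank of reference, ⌊j/3⌋ | 0 | 0 | 0 | 1 | 1 |
| Color, j mod 3 | 0 | 1 | 2 | 0 | 1 |

The eight students of color 0 have eight different references. So do the eight of color 1, and the four of color 2 have four. Under Round_Robin these references are the best eight, the best eight and the best four students of the class.

### 4.2 Proof of Theorem 1

The sum of the students' own scores is fixed, so it suffices to show that Round_Robin maximizes the sum of their reference scores. Given any partition, color each student by rank modulo m. Fix a color c ∈ {0, …, m − 1}. In every group, the students of color c have ranks

$$c,\quad c+m,\quad\ldots,\quad c+(h-1)m,$$

where their number h ≥ 0 depends only on c, m and n. By (1), their references have ranks

$$0,\quad 1,\quad\ldots,\quad h-1.$$

Hence the kh students of color c have kh *different* references, whose scores total at most θ₁ + … + θ_{kh}. Round_Robin attains this bound, because its students of rank less than h are those dealt in the first h rounds, namely the best kh. It therefore maximizes the contribution of every color, and so maximizes the total. ∎

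### 4.3 All Optimal Partitions

**Corollary 1.** *Let m be an integer, q = ⌊n/m⌋ and q′ = ⌈n/m⌉. A partition is optimal if and only if, for both h = q and h = q′, every group contains exactly h of the best kh students.*

*Proof.* A partition is optimal exactly when it attains the bound above for every color. The set of values taken by h is {q, q′}. Since the scores are distinct, the bound is attained exactly when the students of rank less than h are the best kh of the class. This holds if and only if each group contains h of the best kh. ∎

The algorithm Percentile_Partitions of [1] gives each group q of the best kq students and, if q′ > q, one of the next k. Subject to this, it chooses at random. Its possible outputs are therefore exactly the optimal partitions.

## 5. EXTENSION TO ALL PERCENTILES

**Theorem 2.** *For every p in [0, 100], an optimal partition for Problem 1 can be found in O(N log N) time, with arithmetic and comparisons at unit cost.*

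In this section m ≥ 1 need not be an integer. For p = 100 every reference has rank 0, and we set m = n so that the reference of rank j still has rank ⌊j/m⌋.

Let a ∈ {0, …, n}. The reference of a student of rank j is among the best a members of the group exactly when j < ma. The number of such students in a group is

$$f(a)=\min\{n,\lceil ma\rceil\}.$$

Let H be the function on [0, n] whose graph is the upper boundary of the convex hull of the points (a, f(a)). It is concave, and H(a) ≥ f(a) at every integer a. It has integer breakpoints 0 = b₀ < b₁ < … < b_s = n, agrees with f at these points, and is affine between them.

**Lemma 1.** *For every a ∈ {0, …, n}, we have f(a) = ⌊H(a)⌋.*

*Proof.* All the points (a, f(a)) lie in the convex set {(x, y) : y ≤ n, y < mx + 1}, so their convex hull does too. Hence the integer ⌊H(a)⌋ is at most n and is less than ⌈ma⌉ + 1. This gives ⌊H(a)⌋ ≤ f(a). The reverse inequality holds because f(a) is an integer and f(a) ≤ H(a). ∎

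### 5.1 Block_Round_Robin

**Algorithm 2 (Block_Round_Robin).**

1. Sort the students from strongest to weakest, and compute b₀, …, b_s.
2. Deal the students out in this order in s rounds. In round r, each group in turn receives the next b_r − b_{r−1} students.

Since f is nondecreasing, it can be tabulated with O(n) comparisons of the form j < ma. The convex hull of n + 1 points in the plane can be found in O(n log n) time [7]. The total time is therefore O(N log N).

**Example 2.** Let k = 2, n = 5 and p = 33⅓, with scores 10, 9, …, 1. The references have ranks 0, 0, 1, 2, 2. The values of f are 0, 2, 3, 5, 5, 5, and the breakpoints are 0, 1, 3, 5. Algorithm 2 forms {10, 8, 7, 4, 3} and {9, 6, 5, 2, 1}, with total gain 21. Algorithm 1 gains only 20, so it can fail when m is not an integer.

### 5.2 Proof of Theorem 2

Given a partition, let C_t be the number of students whose reference is among the best t of the class. With θ_{N+1} = 0, the sum of the reference scores equals

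$$\sum_{t=1}^{N}(\theta_t-\theta_{t+1})\,C_t .$$

The coefficients are nonnegative, so it suffices to show that Algorithm 2 maximizes every C_t.

Fix t, and let a_g be the number of the best t students who lie in group g. Then a₁ + … + a_k = t. By Lemma 1 and the concavity of H,

$$C_t=\sum_{g=1}^{k}\lfloor H(a_g)\rfloor\;\le\;\Big\lfloor\sum_{g=1}^{k}H(a_g)\Big\rfloor\;\le\;\lfloor kH(t/k)\rfloor. \tag{2}$$

The right side does not depend on the partition.

Now take the partition of Algorithm 2, and suppose student t is dealt in round r. Every a_g lies in [b_{r−1}, b_r], where H is affine, so the second inequality in (2) is an equality. All but at most one of the a_g are endpoints of this interval, where H takes integer values, so the first inequality is also an equality. Thus Algorithm 2 maximizes C_t for every t. ∎

## 6. SUMMARY

When m = 100/(100 − p) is an integer, students whose ranks agree modulo m never share a reference. Dealing the sorted class in turn gives each of these color classes the best possible references, which proves the theorem of Agrawal, Nandanwar and Murty. For the remaining percentiles, dealing in blocks determined by a concave hull is optimal within the same time bound.
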